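# Testing Monotonicity Against a Trend Change in Mean Time to Failure in Age Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing tests for a trend change in the mean time to failure (MTTF) in age replacement take exponentiality as the null hypothesis, so a rejection does not show that the trend changes. We ask how many trend changes the data can establish. By counting the large swings of a process built from the total time on test, we obtain a lower confidence bound for this number. For every $\alpha\le0.1$, its largest error probability over all continuous life distributions tends exactly to $\alpha$. The critical values are those of the supremum of reflected Brownian motion, although the process is not asymptotically distribution-free. The resulting test of monotone MTTF attains the optimal separation rate $n^{-1/2}$ in total variation, whereas the tests of Izadi and Fathimanesh can miss a trend change at any distance $o(n^{-1/4})$.

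**Keywords:** Ehrhard's inequality, IDMTTF distribution, Least favourable distribution, Mean time to failure, Minimax rate, Total time on test.

## 1 Introduction

Under age replacement, a unit is renewed when it fails or reaches a planned age $t$. If new units have life distribution $F$, the mean time until the first failure in service is

$$M_F(t)=\frac{G_F(t)}{F(t)},\qquad G_F(t)=\int_0^t\overline F(x)\,dx,\qquad \overline F=1-F$$

(Barlow and Proschan, 1965). Throughout, life distributions are continuous with $F(0)=0$. We assume neither a density nor a finite mean, and monotonicity is meant in the weak sense.

Let $\mathcal D$ and $\mathcal I$ be the classes of distributions with decreasing MTTF (DMTTF) and increasing MTTF (IMTTF), and put $\mathcal M=\mathcal D\cup\mathcal I$. Izadi et al. (2018) introduced the IDMTTF class, in which $M_F$ increases up to a turning point $\tau$ and then decreases, and its dual, the DIMTTF class. The distinction matters for maintenance. If $M_F$ is monotone, it is maximized by replacing as early as possible or never, while a rise followed by a fall singles out an intermediate age.

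Tests of exponentiality against DMTTF were given by Li and Xu (2008), Kayid et al. (2013) and Bhattacharyya et al. (2020). Izadi and Fathimanesh (2018) tested exponentiality against IDMTTF and DIMTTF. Their statistics can be written as

$$\gamma^*=\frac{\sqrt n}{\overline X}\sup_t\gamma(F_n,t),\qquad \kappa^*=\frac{\sqrt n}{\overline X}\sup_t\{-\gamma(F_n,t)\},$$

where $F_n$ is the empirical distribution of a random sample $X_1,\dots,X_n$ and

$$\gamma(F,t)=2\Omega(F,t)-\Omega(F,\infty),\qquad \Omega(F,t)=\int_0^t\{2F(x)-F(t)\}\overline F(x)\,dx. \tag{1.1}$$

Khan et al. (2021) gave further tests of exponentiality against non-monotone MTTF, and Khan et al. (2020) considered the estimation of $\tau$.

Rejecting exponentiality, however, does not establish a trend change. For instance, $\gamma^*\to\infty$ under every non-exponential DMTTF distribution. We therefore make inference on the following quantity.

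**Definition 1.1.** The number of trend changes $K(F)$ is the least $k\ge0$ such that $I_F=\{t:0<F(t)<1\}$ splits into $k+1$ intervals on each of which $M_F$ is monotone. If there is no such $k$, then $K(F)=\infty$.

Our problem is to test

$$H_0:F\in\mathcal M\qquad\text{against}\qquad H_1:F\notin\mathcal M,$$

and, more generally, to test $K(F)\le k$. To our knowledge this problem has not been studied.

The closest work concerns the failure rate. Gijbels and Heckman (2004) and Hall and Van Keilegom (2005) test its monotonicity. Dümbgen and Walther (2008) make simultaneous statements about its increases and decreases, and we borrow their idea of counting alternating significant intervals; see also Donoho (1988). These results do not answer our question, since a DMTTF distribution can have a non-monotone failure rate. Moreover, the guarantees of Dümbgen and Walther, and those of Lando et al. (2023) for the failure rate average, rest on a pathwise comparison with an exponential sample. Such a comparison fails for our process, whose increments can have almost twice the variance they have under exponentiality (Remark 2.1). Our main result is that the critical value for a single swing under exponentiality is nevertheless valid for all distributions, and is sharp for every $k$.

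In Section 2 we construct the test and find its exact asymptotic size. In Section 3 we show that it attains the optimal separation rate and compare it with $\gamma^*$ and $\kappa^*$.

## 2 Test for the number of trend changes

Write $G=G_F$ and $M=M_F$. As a measure of trend we take the signed measure

$$\nu_F=F\,d\log M=F\,d\log G-dF$$

on $I_F$. It is nonnegative where $M$ increases and nonpositive where $M$ decreases.

Let $N(t)=nF_n(t)$, and let $T(t)=\sum_i\min(X_i,t)$ be the total time on test. The empirical counterpart of $n\nu_F$ is $dS_n$, where

$$S_n(t)=\int_0^tN\,d\log T-N(t)=\sum_{X_i\le t}\Big\{\log\frac{T(t)}{T(X_i)}-1\Big\}.$$

The process $S_n$ increases between failures, drops by one at each failure, and is constant before $X_{(1)}$ and after $X_{(n)}$. Under exponentiality the ratios $T(X_{(i)})/T(X_{(n)})$, $i<n$, are uniform order statistics. Hence, by Malmquist (1950), the variables $i\log\{T(X_{(i+1)})/T(X_{(i)})\}$ are independent unit exponentials, and $S_n(X_{(i)})$ is a random walk whose steps have mean zero and variance one.

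Let $B$ be a standard Brownian motion, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. By Lévy's theorem and the reflection principle,

$$q(c):=P\Big\{\sup_{0\le u\le v\le1}[B(v)-B(u)]>c\Big\}=P\Big\{\sup_{[0,1]}|B|>c\Big\}=4\sum_{j\ge0}(-1)^j\,\overline\Phi((2j+1)c). \tag{2.1}$$

Define $c_\alpha$ by $q(c_\alpha)=\alpha$.

**Table 1.** Critical points.

| $\alpha$ | 0.01 | 0.025 | 0.05 | 0.1 |
|---|---|---|---|---|
| $c_\alpha$ | 2.807 | 2.498 | 2.241 | 1.960 |

Call $[s,t]$ an *upward swing* if $S_n(t)-S_n(s)>c_\alpha\sqrt n$, and a *downward swing* if $S_n(t)-S_n(s)<-c_\alpha\sqrt n$. Let $\widehat K_n$ be the largest $k$ for which there are $k+1$ non-overlapping swings of alternating direction, with $\widehat K_n=0$ if there is no swing. This statistic is scale invariant and depends only on the $2n$ values $S_n(X_{(i)}-)$ and $S_n(X_{(i)})$. We reject $K(F)\le k$ when $\widehat K_n>k$.

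Let $\tau_L$ be the supremum of the left endpoints of upward swings, and $\tau_U$ the infimum of the right endpoints of downward swings. Here $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

**Theorem 2.1.** Let $0<\alpha\le0.1$.

(i) For every $k\ge0$,

$$\lim_{n\to\infty}\ \sup_{F:\,K(F)\le k}P_F\{\widehat K_n>k\}=\lim_{n\to\infty}\ \sup_FP_F\{\widehat K_n>K(F)\}=\alpha .$$

(ii) If $F\notin\mathcal M$, then $P_F\{\widehat K_n\ge1\}\to1$. If $K(F)<\infty$, then $P_F\{\widehat K_n\ge K(F)\}\to1$.

(iii) Uniformly over IDMTTF distributions $F$ and their turning points $\tau$, we have $P_F\{\tau_L\le\tau\le\tau_U\}\ge1-\alpha-o(1)$.

The case $k=0$ is the test of $H_0$. The case $k=1$ tests the assumption that the trend changes at most once.

The proof rests on three lemmas. From now on $F$ may depend on $n$, and all $o_p$ and $O_p$ statements hold along every such sequence.

Write $X_i=F^{-1}(U_i)$, where the $U_i$ are independent uniform variables with empirical distribution function $\Gamma_n$. For $0\le u<1$ put

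$$R_n(u)=\frac{1-\Gamma_n(u)}{1-u},\qquad \rho_n=\sqrt n\,(R_n-1),\qquad W_n(u)=(1-u)\rho_n(u)+\int_0^u\rho_n(v)\,dv .$$

By Donsker's theorem, $(\rho_n,W_n)$ converges weakly on each $[0,b]$, $b<1$, to $(\rho,W)$. Here $W$ is a standard Brownian motion and $\rho(u)=\int_0^u(1-v)^{-1}dW(v)$.

For $0<u<1$ and $t=F^{-1}(u)$, define a probability measure $\pi_u$ on $[0,u]$ by $\int g\,d\pi_u=G(t)^{-1}\int_0^tg(F)\,dG$. Finally, put

$$\zeta_n(u)=\int\rho_n\,d\pi_u+\frac{1-u}{u}\rho_n(u),\qquad Z_n(u)=W_n(u)-\int_0^u\zeta_n(v)\,dv,$$

and let $\theta_n(t)=nR_n(F(t))G(t)/T(t)\ge0$ for $t\in I_F$.

**Lemma 2.1.** Uniformly over $s<t$ in $I_F$,

$$S_n(t)-S_n(s)=\int_s^tN\theta_n\,d\log M+\sqrt n\,\{Z_n(F(t))-Z_n(F(s))+o_p(1)\}. \tag{2.2}$$

Moreover:

(a) $\sup|Z_n|=O_p(1)$, and $Z_n$ is asymptotically uniformly equicontinuous in probability.

(b) $N\theta_n\ge\ell_n\,nF$ on $[X_{(1)},X_{(n)})$, where $\ell_n>0$ and $1/\ell_n=O_p(1)$.

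(c) For each $h>0$, $N\theta_n/(nF)\to1$ in probability, uniformly on $\{h\le F\le1-h\}$.

**Proof:** Since $G=MF$,

$$dT=nR_n(F)\,dG=nR_n(F)\,(M\,dF+G\,d\log M).$$

Also $\sqrt nW_n(u)=n\int_0^uR_n(v)\,dv-n\Gamma_n(u)$. Substituting into $dS_n=N\,dT/T-dN$ gives

$$dS_n=N\theta_n\,d\log M+\sqrt n\,dW_n(F)-\theta_n\Big(\frac TG-\frac NF\Big)dF .$$

At $t=F^{-1}(u)$ we have $T/G-N/F=\sqrt n\,\zeta_n(u)$. Thus the remainder inside the braces in (2.2) is bounded in absolute value by

$$\int_0^1|\theta_n(F^{-1}(u))-1|\,|\zeta_n(u)|\,du. \tag{2.3}$$

The linear bounds for the uniform empirical distribution function (Shorack and Wellner, 1986, Section 10.4) state that

$$\sup_{u<1}R_n(u),\qquad \sup_{u<U_{(n)}}1/R_n(u),\qquad \sup_{u\ge U_{(1)}}u/\Gamma_n(u)$$

are $O_p(1)$. Now $T(t)/(nG(t))$ is an average of values of $R_n$ on $[0,F(t)]$, and $\theta_n=0$ from $X_{(n)}$ on. This gives (b) and $\sup\theta_n=O_p(1)$. By the Glivenko–Cantelli theorem, it also gives $\theta_n\to1$ uniformly on $\{F\le1-h\}$, and hence (c).

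Both $|\zeta_n(u)|$ and $|\rho_n(u)|$ are at most $E_n(u)=u^{-1}\sup_{v\le u}|\rho_n(v)|$, which does not depend on $F$. The process $\rho_n$ is a martingale with variance $u/(1-u)$. By Doob's inequality, the mean of $E_n(u)$ is at most $2/\sqrt{u(1-u)}$, which is integrable. So $E_n$ has uniformly small expected integral near $0$ and $1$, and it is uniformly $O_p(1)$ on compact subintervals of $(0,1)$. It follows that (2.3) is $o_p(1)$. Part (a) follows as well, because $-(1-u)\rho_n(u)$ is the uniform empirical process. ∎

The next lemma bounds the possible limits of $Z_n$ on a stretch where $M$ is nearly constant. The factor $b^2-a^2$ will allow us to add the bounds over different stretches.

**Lemma 2.2.** Let $0<a<b<1$. Let $\xi$ be a centred normal variable with variance $\sigma^2\le a/(1-a)$, independent of the increments of $W$ after $a$. Put

$$Y(u)=W(u)-W(a)-\int_a^u\frac{\xi+W(v)-W(a)}{v}\,dv,\qquad a\le u\le b .$$

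Then, for $c\ge1.9$,

$$P\Big\{\sup_{a\le u\le v\le b}[Y(v)-Y(u)]>c\Big\}\le(b^2-a^2)\,q(c).$$

**Proof:** For a step function $g$ on $[a,b]$, let $g_1(v)=\int_v^bg(x)x^{-1}dx$. Then

$$\int g\,dY=\int(g-g_1)\,dW-\xi g_1(a).$$

This has positive variance unless $g=0$ almost everywhere, since $g\ne g_1$ near the right end of the last nonzero step. From $(vg_1^2)'=g_1^2-2gg_1$ we get

$$\operatorname{Var}\int g\,dY=\int_a^bg^2\,dv+(\sigma^2-a)\,g_1(a)^2. \tag{2.4}$$

For $\sigma^2=a$ this is the known fact that $Y$ is a Brownian motion (Jeulin and Yor, 1990). In general $\sigma^2-a\le a^2/(1-a)$, so the Cauchy–Schwarz inequality bounds (2.4) by

$$\int_a^bg(v)^2\Big\{1+\frac{a^2\log(b/a)}{(1-a)v}\Big\}dv .$$

Thus the covariance of $Y$ is dominated by that of a deterministically time-changed Brownian motion $\widetilde Y$ with total variance

$$w=b-a+\frac{a^2}{1-a}\log^2\frac ba .$$

Since $\log^2(b/a)\le(b-a)^2/(ab)$ and $b-a\le1-a$,

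$$w\le(b-a)\Big(1+\frac ab\Big)=\frac{b^2-a^2}{b}\le\sqrt{b^2-a^2}. \tag{2.5}$$

To pass from covariances to probabilities we use the inequality of Ehrhard (1983). It states that, for a nondegenerate Gaussian measure $\mu$, convex sets $A_0,A_1$ and $0<p<1$,

$$\Phi^{-1}\big(\mu((1-p)A_0+pA_1)\big)\ge(1-p)\Phi^{-1}(\mu(A_0))+p\,\Phi^{-1}(\mu(A_1)).$$

Fix a finite grid in $[a,b]$, and let $\mathbf Y$ and $\widetilde{\mathbf Y}$ be the vectors of increments. In distribution $\widetilde{\mathbf Y}=\mathbf Y+\mathbf V$, where $\mathbf V$ is an independent centred Gaussian vector. Let $A$ be the convex set of vectors in which every sum of consecutive coordinates is at most $c$.

By Ehrhard's inequality, the finite function $m(z)=\Phi^{-1}(P\{\mathbf Y+z\in A\})$ is concave. So $m(z)\le m(0)+\langle y,z\rangle$ for some vector $y$, and

$$1-q(c/\sqrt w)\le P\{\widetilde{\mathbf Y}\in A\}=E\,\Phi(m(\mathbf V))\le\Phi\bigg(\frac{m(0)}{\sqrt{1+\operatorname{Var}\langle y,\mathbf V\rangle}}\bigg).$$

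The left side exceeds $1/2$. Hence $m(0)>0$, and the right side is at most $\Phi(m(0))=P\{\mathbf Y\in A\}$. Refining the grid shows that the probability in the lemma is at most $q(c/\sqrt w)$.

Let $x\ge1.9$. The alternating series (2.1) gives $q(x)\le4\overline\Phi(x)$ and $-q'(x)\ge4\phi(x)(1-3e^{-4x^2})$. With Laplace's bound $\overline\Phi(x)\le\phi(x)(x^2+2)/(x^3+3x)$, we obtain

$$-\frac{xq'(x)}{q(x)}\ge\frac{x^2(x^2+3)}{x^2+2}\,\big(1-3e^{-4x^2}\big)>4 .$$

So $x^4q(x)$ decreases on $[1.9,\infty)$, and $q(c/\sqrt w)\le w^2q(c)$. Now apply (2.5). ∎

The last lemma supplies the distributions used in our lower bounds.

**Lemma 2.3.** Let $\psi$ be continuously differentiable, zero on $[0,x_0]$ and constant on $[x_1,\infty)$, where $0<x_0<x_1$. There are $\eta_0,C>0$ such that, for $|\eta|\le\eta_0$ and $0<\varepsilon\le1$, the function $M(t)=1+\eta\psi(t/\varepsilon)$ is the MTTF of a life distribution $F_{\eta,\varepsilon}$. Its failure rate $r$ satisfies $|r-1|\le C|\eta|\le1/2$, and $r=1/M$ outside $[\varepsilon x_0,\varepsilon x_1]$.

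**Proof:** Solve $G'=1-G/M$ with $G(0)=0$, and put $F=G/M$. Then $G'=\overline F$ and $F'=\overline F/M-FM'/M$. If $|M-1|\le\delta<1$, comparison with a constant coefficient gives

$$0\le F(t)\le\frac{1+\delta}{1-\delta}(1-e^{-t}).$$

For small $\eta_0$ it follows that $0\le F/\overline F\le C_1t$ on $[0,x_1]$. Now $M'$ is $O(|\eta|/\varepsilon)$ and vanishes outside $[\varepsilon x_0,\varepsilon x_1]$. The claims follow from $r=1/M-(F/\overline F)M'/M$. ∎

**Proof of Theorem 2.1:** A *pattern* for $F$ is a division of $I_F$ into finitely many relatively closed intervals $J$, overlapping only at endpoints, with signs $e_J=\pm1$ such that $e_JM$ increases on $J$. A swing is *false* if it lies in one interval $J$ and has direction $-e_J$. We first show that

$$\limsup_{n\to\infty}\ \sup_{F,\ \text{pattern}}P_F\{\text{there is a false swing}\}\le\alpha. \tag{2.6}$$

Take a sequence of distributions and patterns along which this upper limit is attained. Fix $\eta>0$ with $c_\alpha-4\eta\ge1.9$. By Lemma 2.1(a), choose $h$, the reciprocal of an integer, such that

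$$\limsup_nP\Big\{\sup_{|u-v|\le2h}|Z_n(u)-Z_n(v)|>\eta\Big\}\le\eta .$$

Consider the cells $[F^{-1}(ih),F^{-1}((i+1)h)]$, $1\le i\le1/h-2$. After passing to a subsequence, each cell has one of the following types for all $n$.

1. It lies in no single interval $J$.
2. It lies in an interval $J$, and the variation of $\log M$ over it is bounded away from zero.
3. It lies in an interval $J$ whose sign does not depend on $n$, and the variation of $\log M$ over it tends to zero.

Merge adjacent cells of type 3 with the same sign into maximal runs $[F^{-1}(a_j),F^{-1}(b_j)]$, with signs $e_j$. The intervals $[a_j,b_j]$ do not overlap and do not depend on $n$.

Suppose that $[s,t]\subset J$ is a false swing. The integral in (2.2) has sign $e_J$, so

$$-e_J\{Z_n(F(t))-Z_n(F(s))\}>c_\alpha+n^{-1/2}\Big|\int_s^tN\theta_n\,d\log M\Big|-o_p(1).$$

The left side is uniformly $O_p(1)$. By Lemma 2.1(c), a cell of type 2 inside $[s,t]$ would make the right side of order at least $\sqrt n$. So, with probability tending to one, all cells inside any false swing are of type 3 and belong to a single run.

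On the scale $u=F(\cdot)$, these cells cover $[F(s),F(t)]$ except for a length of at most $h$ at each end. If there is no such cell, then $F(t)-F(s)\le2h$. Hence, outside an event of probability at most $\eta+o(1)$, a false swing implies that for some $j$

$$\sup_{a_j\le u\le v\le b_j}-e_j\{Z_n(v)-Z_n(u)\}\ge c_\alpha-3\eta. \tag{2.7}$$

Fix a run and write $[a,b]=[a_j,b_j]$. Let $t_a=F^{-1}(a)$ and $t=F^{-1}(u)$. The variation of $\log M$ over the run tends to zero. Therefore, uniformly in $u\in[a,b]$,

$$\begin{aligned}u\int\rho_n\,d\pi_u&=\frac{M(t_a)}{M(t)}\,a\int\rho_n\,d\pi_a+\int_{t_a}^t\rho_n(F)\,\frac{M\,dF+F\,dM}{M(t)}\\&=a\int\rho_n\,d\pi_a+\int_a^u\rho_n(v)\,dv+o_p(1).\end{aligned}$$

Equivalently, $u\zeta_n(u)=a\zeta_n(a)+W_n(u)-W_n(a)+o_p(1)$.

Along a further subsequence, $\pi_a$ converges weakly to a probability measure $\pi$ on $[0,a]$. Since $\rho$ has continuous paths, $a\zeta_n(a)$ converges, jointly with $W_n$, to

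$$\xi=a\int\rho\,d\pi+(1-a)\rho(a).$$

This is an average of the variables $\rho(v)$, $v\le a$. It is therefore centred normal, has variance at most $a/(1-a)$, and is independent of the increments of $W$ after $a$. So $Z_n-Z_n(a)$ converges weakly on $[a,b]$ to a process $Y$ as in Lemma 2.2.

Since $Y$ and $-Y$ have the same law, (2.7) and Lemma 2.2 bound the left side of (2.6) by

$$\eta+\sum_j(b_j^2-a_j^2)\,q(c_\alpha-4\eta)\le\eta+q(c_\alpha-4\eta).$$

Letting $\eta\to0$ proves (2.6).

We now deduce the three assertions. Every swing can be shortened to lie in $I_F$ without changing its increment.

*Upper bound in (i).* If $K(F)=k<\infty$, there is a pattern of $k+1$ intervals with alternating signs. A swing that is not false meets the interior of an interval of its own sign. So $k+2$ alternating swings, none of them false, would require $k+2$ intervals. Thus $\widehat K_n>K(F)$ implies a false swing, and (2.6) bounds both suprema.

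*Part (ii).* For fixed $F$, Lemma 2.1 gives $\{S_n(t)-S_n(s)\}/n\to\nu_F(s,t)$ in probability. If $M(t)\ne M(s)$, some subinterval of $[s,t]$ has nonzero $\nu_F$-measure with the sign of $M(t)-M(s)$. That subinterval is a swing with probability tending to one. A non-monotone $M$ has two non-overlapping intervals with increments of opposite signs. If $1\le K(F)<\infty$, it has $K(F)+1$ such intervals with alternating signs. This proves (ii).

*Lower bound in (i).* Fix $0<p<1$. In Lemma 2.3 take $\varepsilon=1$, $\eta=\eta_0$ and $x_0=-\log(1-p)$. Let $\psi$ consist on $[x_0,x_1]$ of $k+1$ alternating strictly monotone pieces, the first decreasing. Then $K(F)=k$, and $F$ agrees with the unit exponential distribution on $[0,x_0]$.

By Donsker's theorem for the random walk $S_n(X_{(i)})$, there is an upward swing in $[0,x_0]$ with probability tending to $q(c_\alpha/\sqrt p)$. With probability tending to one, $[x_0,x_1]$ contains $k+1$ alternating swings, the first downward. Hence $\liminf P_F\{\widehat K_n>k\}\ge q(c_\alpha/\sqrt p)$. Let $p\to1$.

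*Part (iii).* Use the pattern with sign $+1$ before $\tau$ and $-1$ after it. Each of the events $\tau<\tau_L$ and $\tau>\tau_U$ implies a false swing. ∎

For DIMTTF distributions, (iii) holds with the two directions interchanged.

**Remark 2.1.** The bound on $\sigma^2$ cannot be improved. Suppose that a fraction $a$ of the units fail at a very high constant rate, that a period without failures follows, and that $M$ is constant afterwards. This distribution is IMTTF and $\pi_a$ is nearly a point mass at $a$, so $\sigma^2$ is close to $a/(1-a)$. By (2.4), the variance of $Y(1-)$ is then close to $1-a+a^2\log^2a/(1-a)$, which behaves like $2(1-a)$ as $a\to1$. Under exponentiality it is $1-a$. Thus (2.6) cannot be obtained by comparing each increment of $S_n$ with its exponential counterpart.

## 3 A power study

We compare the tests through their worst-case power. Let $d(F,F_1)=\sup_A|P_F(A)-P_{F_1}(A)|$ be the total variation distance, and let $\nu_F^+$ and $\nu_F^-$ be the positive and negative parts of $\nu_F$. We first show that these measures control the distance to the monotone classes, even when $F$ has no density.

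**Lemma 3.1.** If $K(F)<\infty$ and $s<t$ are in $I_F$, then

$$d(F,\mathcal D)\le2\nu_F^+(s,t)+2F(s)+\overline F(t),\qquad d(F,\mathcal I)\le2\nu_F^-(s,t)+2F(s)+\overline F(t).$$

**Proof:** Give $F$ the constant failure rate $1/M(t)$ after $t$. This moves $F$ by at most $\overline F(t)$ and makes $M$ constant after $t$. We keep the name $F$ for the new distribution.

The function $\lambda=F/G$ is continuous and piecewise monotone on $(0,\infty)$, and

$$dF=\lambda\,dG+G\,d\lambda,\qquad \nu_F=\lambda\,dG-dF .$$

Put $\lambda_1(x)=\inf_{y\ge x}\lambda(y)$ for the first inequality and $\lambda_1(x)=\sup_{y\ge x}\lambda(y)$ for the second. In both cases $O=\{\lambda_1\ne\lambda\}$ is a finite union of open intervals in $(0,t)$. On each of them $\lambda_1$ is a positive constant, and $F=\lambda_1G$ at both endpoints. Hence the signed measure

$$\mu=1_O\,(dF-\lambda_1\,dG)$$

has total mass zero.

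In the first case, $\mu^-\le\nu_F^+$ and $\mu^-(0,s]\le\lambda(s)G(s)=F(s)$. In the second, $\mu^+\le\nu_F^-$ and $\mu^+(0,s]\le F(s)$. So the total variation norm satisfies $\|\mu\|\le2\nu_F^{\pm}(s,t)+2F(s)$, with the sign $+$ in the first case and $-$ in the second.

We shall construct $F_1$ in the required class such that $D=F-F_1$ satisfies

$$dD=\mu-D\,d\beta \tag{3.1}$$

for a nonnegative measure $\beta$. This suffices. Indeed, $D$ is continuous and of bounded variation, so $d|D|\le|\mu|-|D|\,d\beta$. As $D(0)=D(\infty)=0$, we get $\int|D|\,d\beta\le\|\mu\|$, and therefore $d(F,F_1)=\frac12\|dD\|\le\|\mu\|$.

*The class $\mathcal D$.* Let $d\beta=\lambda_1\,dx$ on $O$ and $d\beta=dF/\overline F$ off $O$. Let $F_1$ have cumulative hazard $\beta$, and put $G_1=G_{F_1}$. Then (3.1) holds. The ratio $\chi=\overline F_1/\overline F$ is constant on each interval off $O$.

We claim that $G_1\ge\chi G$ off $O$. The difference $G_1-\chi G$ vanishes at zero and is constant on each interval off $O$. So it is enough to carry the inequality across a component $(x,y)$ of $O$. On this component put

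$$g=G-G(x),\qquad g_1=\{G_1-G_1(x)\}/\chi(x).$$

Here $F\ge\lambda_1G$, with equality at both ends. Thus $g'\le\overline F(x)-\lambda_1g$, while $g_1'=\overline F(x)-\lambda_1g_1$, so $g\le g_1$. It follows that

$$\overline F(y)=\overline F(x)-\lambda_1g(y)\ge\overline F(x)-\lambda_1g_1(y)=\overline F_1(y)/\chi(x),$$

that is, $\chi(y)\le\chi(x)$. Hence $G_1(y)\ge\chi(x)\{G(x)+g(y)\}\ge\chi(y)G(y)$, which proves the claim.

The measure $dF_1-\lambda_1\,dG_1$ is zero on $O$ and equals $\chi G\,d\lambda_1\ge0$ off $O$. So $d(\lambda_1G_1-F_1)$ is zero on $O$ and equals $(G_1-\chi G)\,d\lambda_1\ge0$ off $O$. Consequently $F_1\le\lambda_1G_1$ and

$$dF_1\ge\lambda_1\,dG_1\ge(F_1/G_1)\,dG_1 .$$

Thus $F_1/G_1$ increases, and $F_1\in\mathcal D$.

*The class $\mathcal I$.* Let $G_1$ solve $G_1'=1-\lambda_1G_1$ with $G_1(0)=0$. Near zero, either $\lambda_1$ is constant or $\lambda_1=\lambda$, and in the latter case we take $G_1=G$ there. Put $F_1=\lambda_1G_1$, so that $G_1'=\overline F_1$. Since

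$$(G-G_1)'=-\lambda_1(G-G_1)+(\lambda_1-\lambda)G,$$

we have $0\le G_1\le G$. Also

$$dF_1=\lambda_1\overline F_1\,dx-G_1|d\lambda_1| ,$$

which shows that $\overline F_1>0$ and that $F_1$ increases on $O$. Off $O$ we have $F_1\le F$, and so $dF_1\ge\lambda_1\overline F\,dx-G|d\lambda_1|=dF\ge0$. As $\lambda_1$ is eventually a positive constant, $F_1(\infty)=1$.

So $F_1$ is a life distribution whose MTTF is the increasing function $1/\lambda_1$. Subtracting $dF_1$ from $dF$ gives (3.1) with $d\beta=\lambda_1\,dx+|d\lambda_1|/\lambda_1$. ∎

**Theorem 3.1.** Let $\delta_n>0$.

(i) If $n^{1/2}\delta_n\to\infty$, then for every fixed $k$ we have $P_F\{\widehat K_n\ge1\}\to1$, uniformly over all $F$ with $K(F)\le k$ and $d(F,\mathcal M)\ge\delta_n$.

(ii) If $n^{1/2}\delta_n\to0$, there are IDMTTF distributions $F^{(n)}$, with $d(F^{(n)},\mathcal M)\ge\delta_n$ for large $n$, against which every test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$.

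(iii) If $n^{1/4}\delta_n\to0$, there are IDMTTF distributions $F^{(n)}$, with $d(F^{(n)},\mathcal M)\ge\delta_n$ for large $n$, under which $\gamma^*$ and $\kappa^*$ have the same limit distribution as under exponentiality.

Parts (ii) and (iii) also hold with DIMTTF in place of IDMTTF.

**Proof:** (i) Choose $s$ and $t$ with $F(s)=\overline F(t)=\delta_n/6$. By Lemma 3.1, both $\nu_F^+(s,t)$ and $\nu_F^-(s,t)$ are at least $\delta_n/4$. So $[s,t]$ contains two non-overlapping intervals, with $M$ increasing on one and decreasing on the other, each of $|\nu_F|$-measure at least $\delta_n/(4k+4)$.

Since $n\delta_n\to\infty$, we have $[s,t]\subset[X_{(1)},X_{(n)})$ with probability tending to one. By Lemma 2.1, $S_n$ then rises over one interval and falls over the other by at least

$$\frac{\ell_n\,n\delta_n}{4k+4}-O_p(\sqrt n).$$

This exceeds $c_\alpha\sqrt n$ with probability tending to one. The argument holds along every sequence of admissible distributions, which gives uniformity.

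(ii) In Lemma 2.3, let $\psi$ vanish outside $[1,3]$, increase on $[1,2]$ to $\psi(2)=1$, and decrease on $[2,3]$. Then $F=F_{\eta,\varepsilon}$ is IDMTTF for $\eta>0$ and DIMTTF for $\eta<0$. To bound its distance from $\mathcal M$, define for $s<t$

$$\Psi_F(s,t)=G_F(t)F(s)-G_F(s)F(t).$$

For any life distribution $F_1$ we have $|\Psi_F(s,t)-\Psi_{F_1}(s,t)|\le4t\,d(F,F_1)$. If $F_1\in\mathcal M$, then $\Psi_{F_1}$ is everywhere nonnegative or everywhere nonpositive. On the other hand, $\Psi_F(\varepsilon,2\varepsilon)$ and $\Psi_F(2\varepsilon,3\varepsilon)$ have opposite signs, and both have absolute value at least $|\eta|F(\varepsilon)^2\ge|\eta|\varepsilon^2/4$. Hence

$$d(F_{\eta,\varepsilon},\mathcal M)\ge|\eta|\varepsilon/48. \tag{3.2}$$

Take $\varepsilon=1$ and $|\eta|=48\delta_n$. The failure rate is $1+O(\delta_n)$ on $[1,3]$ and $1$ elsewhere. So the likelihood ratio with respect to the unit exponential distribution is uniformly $1+O(\delta_n)$, and the chi-square divergence is $O(\delta_n^2)=o(1/n)$. The total variation distance between the laws of the two samples therefore tends to zero, which proves (ii).

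(iii) Use the same $\psi$, with $|\eta|=\eta_0$ and $\varepsilon=48\delta_n/\eta_0$. By (3.2), $d(F,\mathcal M)\ge\delta_n$. Put $g(v)=1/r(F^{-1}(v))-1$. Then $|g|\le1$, and $g$ vanishes beyond $u_0=F(3\varepsilon)$. Since $M(3\varepsilon)=1$,

$$u_0=G(3\varepsilon)\le3\varepsilon,\qquad \int_0^{u_0}g(v)\,dv=G(3\varepsilon)-F(3\varepsilon)=0. \tag{3.3}$$

With $u=F(t)$, a change of variable in (1.1) gives

$$\Omega(F_n,t)=\int_0^u\{2\Gamma_n(v)-\Gamma_n(u)\}R_n(v)\{1+g(v)\}\,dv .$$

For the exponential sample $-\log(1-U_i)$, the same formula holds with $g=0$. Uniformly in $u$, the two expressions differ by

$$\int_0^u(2v-u)g(v)\,dv+O_p(\varepsilon n^{-1/2}).$$

By (3.3), this integral is at most $u_0^2\le9\varepsilon^2=o(n^{-1/2})$ in absolute value. The two sample means differ by $\int_0^1R_ng\,dv=o_p(1)$. Hence $\gamma^*$ and $\kappa^*$ differ by $o_p(1)$ from their values on the exponential sample. ∎

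For example, take $\delta_n=n^{-1/3}$ in (iii). Against these alternatives, $\gamma^*$ and $\kappa^*$ have limiting power equal to their limiting size. By (i), the proposed test has power tending to one against the same alternatives, although its null hypothesis is the whole class $\mathcal M$.

All these results are asymptotic, and we have not studied the size in small samples. We also leave open whether Theorem 2.1(i) holds at every level above $0.1$.
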